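\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Aut}{{\rm Aut}}
\newcommand{\SW}{{\rm SW}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\sc #1. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Automorphism Groups\\ of Small-World Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-world graph consists of a ring of $n$ vertices and independent random chords, where a chord of length $k$ has probability proportional to $k^{-a}$, for a fixed $a\in(0,1)$. With about $2b_n$ chords at each vertex, the graph is known to be asymmetric with high probability when $\log n\ll b_n\ll n^{1-a}$. We ask which symmetries it has when it is sparser. First we find the probability of asymmetry, up to $o(1)$, whenever $1/n\ll b_n\ll n^{1-a}$. For $a<1/2$ it tends to one throughout. For $a>1/2$, symmetry appears when $b_n$ has order $n^{1/2-a}$, and it disappears at $b_n=\frac{2a-1}{4}\log n+\frac12\log\log n+O(1)$. Then we show that, for $1/\log n\leq b_n=o(\log n)$, the automorphism group undergoes infinitely many transitions as $a$ increases. It becomes nontrivial at $a=1/2$, nonabelian at $a=4/5$, and nonsolvable at $a=13/14$. An odd prime $q$ starts to divide its order at $a=(2q-2)/(2q-1)$, and every finite group is a subgroup once $a$ is close enough to one.
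\end{abstract}

\section{Introduction}
\label{s:intro}

The purpose of this work is to describe the automorphism group of a random {\em small-world graph}. We consider the model $\SW(a,b_n)$ of Kontoyiannis, Lim, Papakonstantinopoulou and Szpankowski~\cite{klps}. Here $n$ vertices are joined in a ring, and each pair at distance $k\geq2$ is joined by a chord with probability proportional to $k^{-a}$, scaled so that a vertex meets about $2b_n$ chords. Symmetry matters in graph compression because it determines how many labelled graphs share one structure. With this motivation, it is shown in~\cite{klps} that, if $b_n/\log n\to\infty$, then the graph is symmetric with probability $O(n^{-t})$ for every $t>0$. Our question is what happens below this range: {\em Which groups act on a small world?}

\medskip
\noindent
{\bf Local symmetries.}
Most symmetries of a sparse Erd\H{o}s-R\'enyi (ER) graph come from isolated vertices and small trees. The ring rules these out. Here a symmetry has to be built from chords, and the bias towards short chords makes this possible. For instance, if $\{0,2\}$ and $\{1,3\}$ are the only chords meeting the vertices $1$ and $2$, then these two vertices can be exchanged. For constant $b_n$, a given pattern of $m$ short chords occurs about $n^{1-(1-a)m}$ times. This leads to two problems. One is extremal: to find how many chords a given kind of symmetry requires. The other is probabilistic: to show that patterns with few chords account for the entire group.

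\medskip
\noindent
{\bf Contributions.}
In Theorem~\ref{thm:asym} we show that, whenever $1/n\ll b_n\ll n^{1-a}$, the probability of asymmetry is $e^{-\lambda_{n,2}}+o(1)$, for an explicit $\lambda_{n,2}$. For $a<1/2$, it follows that a diverging expected number of chords already gives asymmetry. For $a>1/2$, the graph is first asymmetric, then symmetric, and then asymmetric again as $b_n$ grows; both transitions are located in Corollary~\ref{cor:phases}. In the range considered in~\cite{klps}, the probability of symmetry is $e^{-(4+o(1))b_n}$.

For $b_n\geq1/\log n$, Theorem~\ref{thm:group} expresses the group as a direct product of groups of bounded order, and Theorem~\ref{thm:primes} gives the probability that a given prime divides its order. If also $b_n=o(\log n)$, Theorem~\ref{thm:sub} shows that each nontrivial finite group has a critical exponent. For constant $b_n$, the following hold with high probability:
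\begin{center}
\begin{tabular}{ll}
\hline
Exponent & Automorphism group\\
\hline
$0<a<1/2$ & trivial\\
$1/2<a<4/5$ & a product of $\Theta(n^{2a-1})$ copies of $\ZZ_2$\\
$4/5<a<13/14$ & solvable, but not abelian\\
$13/14<a<1$ & not solvable\\
\hline
\end{tabular}
\end{center}
The primes $2,3,5,7,\ldots$ enter at $a=\frac12,\frac45,\frac89,\frac{12}{13},\ldots$, respectively.

\medskip
\noindent
{\bf Prior work.}
The asymmetry of ER graphs goes back to Erd\H{o}s and R\'enyi~\cite{er} and Wright~\cite{wright}. The argument in~\cite{klps} adapts the method of Kim, Sudakov and Vu~\cite{ksv}. The role of symmetry in structural entropy is developed in~\cite{cs,lms}, and graphs with given degrees are treated in~\cite{bgs}.

Automorphisms of the 2-core of a sparse ER graph were studied by \L uczak~\cite{luczak}, Linial and Mosheiff~\cite{lm}, Anastos, Kwan and Moore~\cite{akm}, and Verbitsky and Zhukovskii~\cite{vz}. At bounded mean degree, the core of the complex components typically has an elementary abelian 2-group of automorphisms, of stochastically bounded order~\cite{vz}. It also follows from~\cite{akm} that any graph typically becomes asymmetric when its pairs are switched independently with probability between $(1+\epsilon)(\log n)/n$ and $1/2$. Closer to our setting, Hershko and Zhukovskii~\cite{hz} prove asymmetry for a cycle with randomly scattered extra edges. None of these sparse models favours short edges, which is the cause of the transitions found here.

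Several of our tools are borrowed. Decompositions of automorphism groups into factors with disjoint supports were used for empirical networks in~\cite{msa}. Our extremal bounds start from the toughness of Hamiltonian graphs~\cite{chvatal}. We also use lifts of spanning trees from quotient graphs~\cite{serre}, power counting in the manner of Weinberg~\cite{weinberg}, and alternating trails as in the study of planted cycles~\cite{bdtwx,gsxy}.

\medskip
\noindent
{\bf Paper organization.}
Section~\ref{s:prelim} contains the deterministic results. Section~\ref{s:sym} treats the probability of symmetry, and Section~\ref{s:group} the group itself. The longer probabilistic arguments are in the Appendix.

\section{Preliminaries: Rings, Chords and Symmetry}
\label{s:prelim}

\subsection{Footprints}

The {\em ring} $R$ is the cycle on $\ZZ_n$ with edges $\{i,i+1\}$. Any other pair of distinct vertices is a {\em chord}, and its {\em length} is the distance between its endpoints in $R$. An {\em arc} is a path in $R$, possibly a single vertex. A {\em ring graph} $G$ consists of $R$ and some chords. It is {\em asymmetric} if its automorphism group $\Aut(G)$ is trivial, and {\em symmetric} otherwise. The cyclomatic number of a connected graph $(V,E)$ is $|E|-|V|+1$.

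\begin{definition}
Let $\Gamma$ be a subgroup of $\Aut(G)$. A vertex is {\em fixed} if every element of $\Gamma$ fixes it, and {\em moved} otherwise. The {\em footprint} $\Phi(\Gamma)$ is the graph formed by the edges of $G$ that have a moved endpoint. The {\em cost} of $\Gamma$ is the number of chords in $\Phi(\Gamma)$. We call $\Gamma$ {\em connected} if $\Phi(\Gamma)$ is nonempty and connected, and {\em proper} if both endpoints of some ring edge are fixed.
\end{definition}

\noindent
The same terms apply to an automorphism, through the group it generates. The footprint of a group is the union of the footprints of its generators.

We will use the following observation several times:
\begin{quote}
$(*)$ An automorphism that fixes two vertices $x,y$ in the same component of a graph also fixes every vertex that lies on all paths from $x$ to $y$.
\end{quote}
Indeed, these vertices are permuted, and their distances from $x$ are all different.

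\begin{lemma}
\label{lem:foot}
Let $\Gamma$ be a nontrivial proper group, with footprint $\Phi$ and cost $m$.

{\rm (i)} The vertices and ring edges of $\Phi$ form $r\leq m/2$ disjoint arcs, whose ends are fixed.

{\rm (ii)} No chord is a bridge of $\Phi$.

{\rm (iii)} $|\Gamma|\leq2^m$.

{\rm (iv)} Each $\pi\in\Gamma$ is a product of connected automorphisms of $G$, whose footprints are the components of $\Phi(\pi)$.
\end{lemma}

\begin{pf}
(i) Since $\Phi$ omits a ring edge, we do obtain disjoint arcs. Both ring edges at a moved vertex belong to $\Phi$, so the ends of the arcs are fixed. A fixed vertex of $\Phi$ is adjacent to a whole nontrivial orbit, so it has degree at least two in $\Phi$. Hence the ends of each arc carry at least two chords in total. No chord of $\Phi$ has two fixed endpoints, so $m\geq2r$.

(ii) Each side of such a bridge would contain an arc, and hence a fixed vertex. By $(*)$, both endpoints of the bridge would be fixed, which is impossible in $\Phi$.

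(iii) Let $e_0$ be a ring edge with fixed endpoints. Each $\pi\in\Gamma$ is determined by the Hamilton cycle $\pi(R)$, which contains $e_0$ and has all its chords in $\Phi$. Two such cycles with the same chords are equal, because their symmetric difference is a subgraph of the path $R-e_0$ with all degrees even.

(iv) By (i), each component of $\Phi(\pi)$ contains a fixed vertex, so it is invariant. The map that agrees with $\pi$ on this component and is the identity elsewhere is an automorphism of $G$.
\end{pf}

\subsection{The cost of a symmetry}

We begin with three constructions. Each takes place on an arc $i,i+1,\ldots,i+k+1$, called its {\em span}, and $k\geq2$ is called its {\em size}.

A {\em flip} is the reversal of $i+1,\ldots,i+k$, in the case where $\{i,i+k\}$ and $\{i+1,i+k+1\}$ are present and no other chord meets the $2\lfloor k/2\rfloor$ moved vertices.

For an odd prime $q$ and $k=q\ell$, a {\em $q$-wheel} consists of the chords,
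$$\{i+1,i+k\},\qquad \{i,\,i+1+j\ell\},\qquad \{i+k-j\ell,\,i+k+1\},\qquad 1\leq j\leq q-1,$$
with no other chord meeting $i+1,\ldots,i+k$. These $k$ vertices form a cycle, and rotating it by $\ell$ steps is an automorphism of order $q$. The costs of flips and wheels are,
$$m_2:=2,\qquad m_q:=2q-1\quad\mbox{for odd primes }q.$$

Finally, suppose that all pairs in the span are joined, except perhaps its two ends, and that no other chord meets its interior. Then the symmetric group ${\rm Sym}(k)$ acts on the interior, with cost $\binom{k+1}{2}-1$. This equals $5$ for $k=3$, and $14$ for $k=5$.

The next result shows that the numbers $m_q$, $5$ and $14$ are optimal.

\begin{proposition}[Minimal costs]
\label{prop:cost}
Let $\Gamma$ be a proper group of cost $m$.

{\rm (i)} If $\Gamma$ has prime order $q$, then $m\geq m_q$. If equality holds, then $\Gamma$ is generated by a flip when $q=2$, and by the rotation of a $q$-wheel when $q$ is odd.

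{\rm (ii)} If $m\leq4$, then every nonidentity element of $\Gamma$ has order two.

{\rm (iii)} If $m\leq13$, then $\Gamma$ is solvable.
\end{proposition}

\begin{pf}
Let $e_0$ be a ring edge with fixed endpoints. The group permutes the components of the graph induced by the moved vertices. Call the union $U$ of one orbit of components a {\em piece}. Suppose $U$ has $t$ components, each with cyclomatic number $\beta$. Let $Z$ be the set of vertices outside $U$ with a neighbour in $U$, let $z=|Z|$, and let $w$ be the number of edges between $U$ and $Z$. All vertices of $Z$ are fixed.

If $U$ consists of $\rho$ maximal runs of consecutive vertices of the path $R-e_0$, then $t\leq\rho\leq z-1$. There are $|U|+t(\beta-1)+w$ edges meeting $U$, and $|U|+\rho$ of them are ring edges. So the number $m(U)$ of chords meeting $U$ satisfies,
\begin{equation}
m(U)\geq t(\beta-1)+w-z+1.
\label{eq:piece}
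\end{equation}
No chord meets two pieces. Each vertex of $Z$ has a neighbour in every component of $U$. It also has at least $d$ neighbours in $U$, where $d$ is the smallest size of a nontrivial orbit. Therefore,
\begin{align}
m(U)&\geq t\beta+(t-1)(z-1)\geq t(t-1), &&\mbox{if }t\geq2,\label{eq:many}\\
m(U)&\geq\beta+(d-1)z\geq\beta+2(d-1), &&\mbox{if }t=1.\label{eq:one}
\end{align}

(i) For $q=2$, both bounds give $m(U)\geq2$. Suppose $m(U)=2$. If $t=1$, then $\beta=0$ and $z=2$, so $U$ is a single run inducing a path, and the involution reverses it. If $t=2$, then $\beta=0$, $z=3$ and $w=6$. So $U$ consists of two runs inducing paths, separated by one vertex $y$ which has just one neighbour in each. These two neighbours are exchanged, so the involution acts as the reversal about $y$. In both cases, the images of the two outer ring edges are the chords of a flip.

For odd $q$, the case $t=q$ gives $m(U)\geq q(q-1)>2q-1$. If $t=1$, then $\beta\geq1$, since an automorphism of odd order of a tree fixes its central vertices. Hence $m(U)\geq2q-1$ by~(\ref{eq:one}). Equality forces $\beta=1$ and $z=2$, so $U$ induces a single run with one chord. This graph has at most two leaves, and all orbits have size $q\geq3$, so it has none. It is therefore a cycle, on which $\Gamma$ acts by rotations. The orbits of the two outer ring edges give the remaining chords of a $q$-wheel.

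For every $q$, the equality $m=m_q$ leaves room for only one piece. This proves (i).

(ii) By (i), it suffices to rule out $\Gamma=\langle\pi\rangle$ with $\pi$ of order four. Deleting the chords outside $\Phi(\pi)$, we may assume that every chord has a moved endpoint. Consider the pieces of $\langle\pi^2\rangle$. There are at most two, and $\pi$ permutes them.

Suppose $\pi$ exchanges two pieces. Then both are flips, and there are no further chords. Some vertex of $R-e_0$ lies between the two reversed intervals, and in $G-e_0$ it separates the endpoints of $e_0$. By $(*)$, $\pi$ fixes this vertex and preserves its two sides, a contradiction.

So $\pi$ preserves a piece $U$. As $\pi^2$ cannot exchange two components permuted by $\pi$, we have $t=1$. Also $\beta\geq1$, since otherwise $\pi^2$ would fix a central vertex of $U$. Suppose $\pi$ has $z_1$ fixed points and $z_2$ orbits of size two in $Z$. All its orbits in $U$ have size four, so $w\geq4(z_1+z_2)$, and~(\ref{eq:piece}) gives $m(U)\geq1+3z_1+2z_2$. As $z\geq2$ and $m\leq4$, we get $z_1=0$, $z_2=1$ and $m(U)\geq3$. Thus $U$ is a single run, and $\pi$ exchanges the two vertices flanking it.

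The invariant graph $G-U-e_0$ is now spanned by two arcs, each containing one flanking vertex and one endpoint of $e_0$. At most one chord joins these arcs. If there is none, $\pi$ preserves each arc and cannot exchange the flanking vertices. If there is one, both its endpoints are fixed by $(*)$. Either way we have a contradiction.

(iii) A nonsolvable group contains a nontrivial perfect subgroup, so assume that $\Gamma$ is nontrivial and perfect. Since ${\rm Sym}(4)$ is solvable, every nontrivial orbit in any action of $\Gamma$ has size at least five. As $m\leq13$, (\ref{eq:many}) forces $t=1$, and then~(\ref{eq:one}) gives $\beta\leq5$. We will find a fixed vertex in $U$, which is a contradiction.

If $\beta=0$, the central vertices of the tree are fixed. If $\beta=1$, then $\Gamma$ acts on the unique cycle through a dihedral group, hence trivially. If $2\leq\beta\leq5$, consider the 2-core of $U$, where $\sum_v(\deg v-2)=2\beta-2\leq8$. Orbits have size at least five, so the core has maximum degree three, and it has either $6$ or $8$ vertices of that degree. An automorphism of the core of prime order at least five would fix one of them, hence also its neighbours, and so on through the whole core. So the group induced on the core has order $2^i3^j$. By Burnside's theorem~\cite{burnside}, a group whose order has at most two prime factors is solvable. Being also perfect, the induced group is trivial.
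\end{pf}

\section{Symmetry of the small-world model}
\label{s:sym}

Fix $a\in(0,1)$. In the random ring graph $G_n\sim\SW(a,b_n)$, each chord $e$ of length $k$ is present, independently, with probability,
$$p_e=c_nk^{-a},\qquad\mbox{where}\qquad c_n=b_n(1-a)\Big(\frac2n\Big)^{1-a}.$$
Unlike~\cite{klps}, we do not require $b_n$ to be monotone or unbounded. We assume throughout only that,
\begin{equation}
nb_n\to\infty\qquad\mbox{and}\qquad b_n=o(n^{1-a}).
\label{eq:standing}
\end{equation}
Then $c_n\to0$, and comparison with an integral shows that the expected number of chords at a vertex is $\mu_n=2b_n+O(c_n)$. If $nb_n$ stays bounded, then $G_n$ is the bare ring with probability bounded away from zero.

We distinguish three ranges:
$$\mbox{{\em sparse}: }b_n\leq\frac1{\log n};\qquad
\mbox{{\em middle}: }\frac1{\log n}\leq b_n=O(\log n);\qquad
\mbox{{\em dense}: }\frac{b_n}{\log n}\to\infty.$$
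Every subsequence has a further subsequence in one of these ranges, so in proofs they may be treated separately. Logarithms are natural unless a base is shown, $\tO(\cdot)$ hides a fixed power of $\log n$, and ``with high probability'' means with probability tending to one.

\subsection{Flips and wheels}

Suppose $b_n=O(\log n)$, so that $c_n=\tO(n^{a-1})$. Uniformly over sets $F$ of $O(1)$ chords and sets $M$ of $\tO(1)$ vertices,
\begin{equation}
\Pr(F\subset G_n,\mbox{ and no other chord meets }M)=[1+o(1)]\,e^{-2b_n|M|}\prod_{e\in F}p_e.
\label{eq:pattern}
\end{equation}
Indeed, the probabilities of the forbidden chords sum to $2b_n|M|+\tO(c_n)$, and their squares sum to $\tO(c_n)$.

Let $X_{n,2}$ be the number of flips in $G_n$ of size at most $k_n:=\lfloor\log^4n\rfloor$. For an odd prime $q$, let $X_{n,q}$ be the number of $q$-wheels of size at most $k_n$. In view of~(\ref{eq:pattern}), define,
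\begin{align*}
\lambda_{n,2}&=nc_n^2\sum_{k=2}^\infty k^{-2a}e^{-4\lfloor k/2\rfloor b_n},\\
\lambda_{n,q}&=nc_n^{2q-1}\sum_{\ell=1}^\infty\Big[(q\ell-1)\prod_{j=1}^{q-1}(j\ell+1)^2\Big]^{-a}e^{-2q\ell b_n},\qquad q\mbox{ odd}.
\end{align*}
Each series is at least its first term and at most $\sum_{k\geq2}e^{-kb_n}$. So, for every prime $q$ and some $\delta=\delta(a,q)>0$,
\begin{equation}
\delta\,nc_n^{m_q}e^{-2qb_n}\leq\lambda_{n,q}\leq nc_n^{m_q}e^{-b_n}/b_n.
\label{eq:lambda}
\end{equation}
In particular, $\lambda_{n,q}\to0$ in the dense range. The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:poisson}
Fix a prime $q$. Suppose that $b_n$ is in the middle range, or that $b_n$ is in the sparse range, $q=2$ and $a>1/2$. Then $E(X_{n,q})\sim\lambda_{n,q}$ and $\Pr(X_{n,q}\geq1)\sim1-e^{-\lambda_{n,q}}$. If $\lambda_{n,q}\to\lambda<\infty$, then $X_{n,q}\to{\rm Po}(\lambda)$ in distribution. If $\lambda_{n,q}\to\infty$, then $X_{n,q}/\lambda_{n,q}\to1$ in probability.
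\end{lemma}

\subsection{Localization}

In the dense range, a bound for individual permutations will be enough.

\begin{lemma}
\label{lem:perm}
If $c_n\leq1/4$ and the permutation $\pi$ moves $s$ vertices, then,
$$\Pr(\pi\in\Aut(G_n))\leq\exp\Big\{-(1-4c_n)\,s\max\Big(\frac{\mu_n-c_n}{2},\;\mu_n-sc_n\Big)\Big\}.$$
\end{lemma}

\begin{pf}
Each orbit of $\pi$ on pairs must be entirely present or entirely absent, and different orbits are independent. Consider an orbit of size at least two, and let $w$ be the sum of $p_e$ over its chords. If it contains a ring edge, the required event has probability $\prod p_e\leq\prod(1-p_e)\leq e^{-w}$. Otherwise, its probability is,
$$\Big[1+\prod\frac{p_e}{1-p_e}\Big]\prod(1-p_e)\leq(1+4c_nw)e^{-w}\leq e^{-(1-4c_n)w}.$$
At most one chord at each moved vertex is mapped to itself, so the sum of all these $w$ is at least $s(\mu_n-c_n)/2$. Counting only chords from moved to fixed vertices, it is also at least $s(\mu_n-sc_n)$.
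\end{pf}

In the middle range this bound cannot be summed over all permutations. The following two results replace it, and both are proved in the Appendix. Write $L=\lceil\log^3n\rceil$.

\begin{proposition}[SW localization]
\label{prop:local}
In the middle range, for each $t>0$ there is a constant $K$ such that the following holds with probability $1-O(n^{-t})$. The group $\Aut(G_n)$ is a direct product of connected proper groups with vertex-disjoint footprints, each footprint having at most $K$ chords and at most $5KL$ vertices.
\end{proposition}

\begin{lemma}
\label{lem:count}
Fix $K$, $m$ and $s$. Consider the subgraphs of $G_n$ with at most $5KL$ vertices that are footprints of connected groups of cost $m$ moving at least $s$ vertices. In the middle range, their expected number is,
$$\tO\big(e^{-2sb_n}[nc_n^m+c_n^2]\big).$$
\end{lemma}

The sparse range is handled by the next lemma, also proved in the Appendix.

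\begin{lemma}
\label{lem:sparse}
In the sparse range, if $a\leq1/2$, then $G_n$ is asymmetric with high probability. If $a>1/2$ and $\lambda_{n,2}=O(1)$, then $\Aut(G_n)\cong\ZZ_2^{X_{n,2}}$ with high probability.
\end{lemma}

\subsection{Asymmetry}

\begin{theorem}[SW asymmetry criterion]
\label{thm:asym}
Let $G_n\sim\SW(a,b_n)$, where $b_n$ satisfies~{\rm(\ref{eq:standing})}.

{\rm (i)} As $n\to\infty$,
$$\Pr(G_n\mbox{ is asymmetric})=e^{-\lambda_{n,2}}+o(1).$$

{\rm (ii)} If $\lambda_{n,2}\to\lambda<\infty$, then $\Aut(G_n)\cong\ZZ_2^{X_{n,2}}$ with high probability, and $X_{n,2}\to{\rm Po}(\lambda)$ in distribution.

{\rm (iii)} The probability that $G_n$ is symmetric is $[1+o(1)](1-e^{-\lambda_{n,2}})$ in the middle range, and $e^{-(4+o(1))b_n}$ in the dense range.
\end{theorem}

\begin{pf}
In the dense range, at most $n^s=e^{o(sb_n)}$ permutations move $s$ vertices. Apply Lemma~\ref{lem:perm}, using the second term of the maximum for $s=2,3$ and the first for $s\geq4$. Summing over $s$ bounds the probability of symmetry by $e^{-(4+o(1))b_n}$. A flip of size two at a given place has probability $4^{-a}c_n^2e^{-(2+o(1))\mu_n}=e^{-(4+o(1))b_n}$, which matches this bound. As $\lambda_{n,2}\to0$, all claims follow in this range.

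In the sparse range with $a\leq1/2$, we have $\lambda_{n,2}\to0$ by~(\ref{eq:lambda}), and Lemma~\ref{lem:sparse} applies. For $a>1/2$, pass to a subsequence along which $\lambda_{n,2}$ converges in $[0,\infty]$, and use Lemmas~\ref{lem:poisson} and~\ref{lem:sparse}.

In the middle range, by~(\ref{eq:lambda}) we may choose $t$ with $n^{2-t}=o(\lambda_{n,2})$. Let $A_n$ be the corresponding event in Proposition~\ref{prop:local}. On $A_n$, let $N_n$ be the number of factors of cost two, and $Y_n$ the number of larger cost; set $Y_n=0$ outside $A_n$. By Lemma~\ref{lem:count} with $s=2$, and by~(\ref{eq:lambda}),
\begin{equation}
E(Y_n)=\tO\big(e^{-4b_n}[nc_n^3+c_n^2]\big)=o(\lambda_{n,2}).
\label{eq:Y}
\end{equation}
By Proposition~\ref{prop:cost}, every factor has cost at least two. In a factor of cost two, every nonidentity element is a flip with the same two chords, so the factor has order two. Conversely, a flip is connected, so it lies in a single factor. With Lemma~\ref{lem:foot}(iii), this shows that on $A_n$,
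\begin{equation}
N_n\leq X_{n,2}\leq N_n+2^KY_n,\qquad N_n\leq\log_2|\Aut(G_n)|\leq N_n+KY_n.
\label{eq:sandwich}
\end{equation}
In particular, $\Aut(G_n)\cong\ZZ_2^{X_{n,2}}$ outside an event of probability $o(\lambda_{n,2})$. Since $X_{n,2}\geq1$ always implies symmetry, Lemma~\ref{lem:poisson} completes the proof.
\end{pf}

\begin{corollary}[SW thresholds]
\label{cor:phases}
Under the assumptions of Theorem~\ref{thm:asym}:

{\rm (i)} If $a<1/2$, then $G_n$ is asymmetric with high probability.

{\rm (ii)} If $a=1/2$ and $b_n\to b\in(0,\infty)$, the probability of asymmetry tends to,
$$\exp\Big\{-\frac{b^2}{2}\sum_{k=2}^\infty\frac{e^{-4\lfloor k/2\rfloor b}}{k}\Big\}.$$
It tends to one if $b_n\to0$ or $b_n\to\infty$.

{\rm (iii)} Let $a>1/2$, and put $x_n=4b_n-(2a-1)\log n-2\log\log n$. Then $G_n$ is symmetric with high probability if and only if $n^{a-1/2}b_n\to\infty$ and $x_n\to-\infty$. If $x_n\to x\in\mathbb{R}$, the probability of asymmetry tends to $\exp\{-B_ae^{-x}\}$, where,
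$$B_a=4^{-1-a}(1-a)^2(2a-1)^2(4^{-a}+9^{-a}).$$
\end{corollary}

\begin{pf}
We have $nc_n^2=4^{1-a}(1-a)^2b_n^2n^{2a-1}$, so~(\ref{eq:lambda}) gives $\lambda_{n,2}=O(n^{2a-1}b_ne^{-b_n})$. This and the definition of $\lambda_{n,2}$ yield (i) and (ii). For $a>1/2$, the series $\sum k^{-2a}$ converges, so $\lambda_{n,2}=\Theta(n^{2a-1}b_n^2e^{-4b_n})$. This diverges exactly under the two stated conditions. If $x_n\to x$, then $b_n\sim\frac{2a-1}{4}\log n$, only the terms $k=2,3$ contribute, and $\lambda_{n,2}\to B_ae^{-x}$.
\end{pf}

\section{The automorphism group of the small-world model}
\label{s:group}

\subsection{Size and prime factors}

\begin{theorem}[SW group structure]
\label{thm:group}
Let $G_n\sim\SW(a,b_n)$, with $1/\log n\leq b_n=o(n^{1-a})$.

{\rm (i)} With high probability, $\Aut(G_n)$ is a direct product of proper groups with disjoint footprints, each of cost at most $1/(1-a)$ and order at most $2^{1/(1-a)}$.

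{\rm (ii)} If $b_n=O(\log n)$, then $E[\log_2|\Aut(G_n)|]\sim\lambda_{n,2}$. If also $\lambda_{n,2}\to\infty$, then $\log_2|\Aut(G_n)|/\lambda_{n,2}\to1$ in probability.
\end{theorem}

\begin{pf}
In the dense range the group is trivial with high probability, so consider the middle range. For each of the finitely many $m$ with $1/(1-a)<m\leq K$, the bound in Lemma~\ref{lem:count} tends to zero. So (i) follows from Proposition~\ref{prop:local} and Lemma~\ref{lem:foot}(iii).

Both $X_{n,2}$ and $\log_2|\Aut(G_n)|$ are at most $n^2$. Hence, by~(\ref{eq:Y}) and~(\ref{eq:sandwich}),
$$E\big|\log_2|\Aut(G_n)|-X_{n,2}\big|\leq2^KE(Y_n)+O(n^{2-t})=o(\lambda_{n,2}),$$
and (ii) follows from Lemma~\ref{lem:poisson}.
\end{pf}

\noindent
{\bf Remark. }
Let $S_n$ be the isomorphism class of $G_n$, and let $G_n'$ be a uniformly relabelled copy. Given $S_n$, the graph $G_n'$ is uniform over $n!/|\Aut(G_n)|$ values. So the structural entropy is,
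$$H(S_n)=H(G_n')-\log n!+E[\log|\Aut(G_n)|].$$
The last term is negligible for the ER graphs considered in~\cite{cs}. Here, for constant $b_n$, it has order $n^{2a-1}$, which diverges when $a>1/2$.

\begin{theorem}[SW prime factors]
\label{thm:primes}
Under the assumptions of Theorem~\ref{thm:group}, for every fixed prime $q$,
$$\Pr\big(q\mbox{ divides }|\Aut(G_n)|\big)=1-e^{-\lambda_{n,q}}+o(1).$$
\end{theorem}

\begin{pf}
In the dense range both sides tend to zero. In the middle range, the lower bound follows from Lemma~\ref{lem:poisson}. For the upper bound we may assume that $\lambda_{n,q}$ is bounded, and that the event in Proposition~\ref{prop:local} holds.

If $q$ divides the order, then some factor has an element of order $q$. By Lemma~\ref{lem:foot}(iv), we may take this element to be connected. It moves at least $q$ vertices. By Proposition~\ref{prop:cost}(i), either $X_{n,q}\geq1$, or its cost lies between $m_q+1$ and $K$. By Lemma~\ref{lem:count} and~(\ref{eq:lambda}), the second possibility has probability,
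$$\tO\big(e^{-2qb_n}[nc_n^{m_q+1}+c_n^2]\big)=\tO(c_n\lambda_{n,q}+c_n^2)=o(1).$$
Lemma~\ref{lem:poisson} now gives the upper bound.
\end{pf}

\subsection{Subgroups}

\begin{definition}
For a nontrivial finite group $\Lambda$, let $\kappa(\Lambda)$ be the least $m$ such that $\Lambda$ embeds in a finite direct product of proper groups of ring graphs, each of cost at most $m$.
\end{definition}

\noindent
If $\Lambda$ embeds in ${\rm Sym}(k)$, then $\kappa(\Lambda)\leq\binom{k+1}{2}-1$, so $\kappa(\Lambda)$ is always finite. By Proposition~\ref{prop:cost} and the constructions preceding it,
\begin{equation}
\kappa(\ZZ_q)=m_q,\qquad\kappa({\rm Sym}(3))=5,\qquad\kappa({\rm Sym}(5))=14.
\label{eq:kappa}
\end{equation}

\begin{theorem}[SW critical exponents]
\label{thm:sub}
Let $G_n\sim\SW(a,b_n)$, with $1/\log n\leq b_n=o(\log n)$. Each of the following holds with high probability.

{\rm (i)} A fixed nontrivial finite group $\Lambda$ embeds in $\Aut(G_n)$ if $a>1-1/\kappa(\Lambda)$, and does not if $a<1-1/\kappa(\Lambda)$.

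{\rm (ii)} A fixed odd prime $q$ divides $|\Aut(G_n)|$ if $a>\frac{2q-2}{2q-1}$, and does not if $a<\frac{2q-2}{2q-1}$.

{\rm (iii)} $\Aut(G_n)$ is an elementary abelian $2$-group, possibly trivial, if $a<4/5$. It is nonabelian if $a>4/5$.

{\rm (iv)} $\Aut(G_n)$ is solvable if $a<13/14$, and it is not solvable if $a>13/14$.
\end{theorem}

\begin{pf}
If $a<1-1/\kappa(\Lambda)$, all the factors in Theorem~\ref{thm:group}(i) have cost less than $\kappa(\Lambda)$. So $\Lambda$ does not embed in their product.

Conversely, let $\Gamma$ be a proper group of some fixed ring graph, with cost $m<1/(1-a)$. Delete the chords outside its footprint, and a ring edge with fixed endpoints. This leaves a path with $m$ chords, on which $\Gamma$ acts faithfully, fixing both ends. If an arc of $G_n$ carries this pattern and meets no other chord, then $\Gamma$ acts on $G_n$, moving only vertices of that arc.

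Take $\Theta(n)$ disjoint arcs of the right length. By~(\ref{eq:pattern}), the number $W$ of them with this property has $E(W)=n^{1-(1-a)m+o(1)}\to\infty$ and $E[W(W-1)]\sim[E(W)]^2$. So $W\geq1$ with high probability, by Chebyshev's inequality. Using separate parts of the ring, we obtain any fixed direct product of such groups. This proves (i).

Part (ii), and the second halves of (iii) and (iv), follow from (i) and~(\ref{eq:kappa}). If $a<4/5$, the factors in Theorem~\ref{thm:group}(i) have cost at most $4$. If $a<13/14$, they have cost at most $13$. The first halves of (iii) and (iv) therefore follow from Proposition~\ref{prop:cost}.
\end{pf}

\section{Conclusions}

The bias of a small-world graph towards short edges creates symmetry once the decay exponent exceeds $1/2$. We determined the resulting asymmetry thresholds over the whole range~(\ref{eq:standing}). For $1/\log n\leq b_n=o(\log n)$, we reduced the question of which groups occur to an extremal problem about paths with chords. We solved that problem for groups of prime order, and found its minimum over nonabelian groups and over nonsolvable groups.

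Several questions remain. We have not proved the results of Section~\ref{s:group} for $b_n<1/\log n$, and Theorem~\ref{thm:sub} does not cover the critical exponents themselves. It would also be interesting to compute $\kappa$ for other groups. In particular, we do not know whether the formula $\kappa({\rm Sym}(k))=\binom{k+1}{2}-1$, established here for $k=2,3,5$, holds for all $k$.

\appendix
\section*{Appendix: Proofs}

Here we write $b,c,\mu$ for $b_n,c_n,\mu_n$. We take $n$ large, and $C$ denotes a constant, depending only on $a$, that may change from line to line.

\begin{pf}[Proof of Lemma~\ref{lem:poisson}]
Write $X=X_{n,q}$ and $\lambda=\lambda_{n,q}$. By~(\ref{eq:pattern}), $E(X)$ is asymptotic to the expression for $\lambda$ truncated at size $k_n$. The omitted part of the series is negligible compared with its first term. Indeed, in the middle range it is at most $e^{-bk_n}/b$, and in the sparse case it is at most $\sum_{k>k_n}k^{-2a}$. So $E(X)\sim\lambda$.

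Now fix $j\geq2$, and consider ordered $j$-tuples of distinct potential flips, or wheels. By~(\ref{eq:pattern}), probabilities asymptotically factorize when the spans are disjoint. For given sizes, only a fraction $\tO(1/n)$ of the positions have intersecting spans. So tuples with disjoint spans contribute $[1+o(1)]\lambda^j$ to the $j$th factorial moment.

In any other tuple, group the spans into connected clusters under intersection. A flip or wheel is determined by its chords. So a cluster with at least two members prescribes at least $m_q+1$ chords, and at least $q$ vertices that meet no further chord. There are $\tO(n)$ possible clusters. Applying~(\ref{eq:pattern}) to the whole tuple, each such cluster contributes a factor $\tO(nc^{m_q+1}e^{-2qb})$ after summation, and this is $o(\lambda)$ by~(\ref{eq:lambda}). Therefore,
$$E[X(X-1)\cdots(X-j+1)]=[1+o(1)]\lambda^j+o(\lambda+\cdots+\lambda^{j-1}).$$
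Along subsequences, the claims follow from Bonferroni's inequality if $\lambda\to0$, from the method of moments if $\lambda$ has a finite positive limit, and from Chebyshev's inequality if $\lambda\to\infty$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:local}]
Let $\theta=(1-a)/2$ and $\epsilon=\theta/8$. The first three steps each exclude an event of probability $O(n^{-t})$.

\medskip
\noindent
{\em Step 1: Every automorphism has cost less than $n^{1-\epsilon}$.}
Let ${\cal F}_m$ be the family of sets $F$ of $m$ chords such that $R\cup F$ has an automorphism $\pi$ moving an endpoint of every chord in $F$. If $G_n$ has an automorphism of cost $m$, it contains a member of ${\cal F}_m$. We first bound $|{\cal F}_m|$.

The graph $R\cup F$ has between $2$ and $2m$ vertices of degree at least three. They divide it into at most $3m$ paths, which we call {\em threads}. Each thread is a chord or an arc. Replacing every thread by a path of length two gives a simple connected graph $J$, with at most $5m$ vertices and cyclomatic number $m+1$. The automorphism $\pi$ acts on $J$ and preserves the set of midpoints, so no power of $\pi$ reverses an edge. An edge of $J$ fixed by $\pi$ comes from a thread that is fixed pointwise. Such a thread is not a chord, and $\pi$ does not fix all of $R$. So the fixed edges form a forest.

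In the quotient multigraph $J/\langle\pi\rangle$, extend this forest to a spanning tree $T$, and let $h$ be the number of edge orbits outside $T$. Lift $T$, edge by edge, to a subtree $T'$ of $J$ with one vertex in each orbit. The translates of $T'$ form a spanning subgraph of $J$, whose components, say $d$ of them, are permuted transitively. So every vertex orbit has size at least $d$. Since no edge is reversed, the same holds for every edge orbit. The $h$ orbits outside $T$ therefore have size at least $\max(d,2)$. The spanning subgraph has at least $|V(J)|-d$ edges, so,
$$m=|E(J)|-|V(J)|\geq h\max(d,2)-d,$$
and hence $h\leq m/2+1$.

Every vertex of $J$ has the form $\pi^j(v)$ with $v\in T'$. So $J$ is determined up to isomorphism by the tree $T$, the sizes of the vertex orbits, and one edge from each of the remaining $h$ orbits. There are at most $4^{5m}$ choices for $T$ as a rooted plane tree, and at most $2^{5m}$ for the sizes. For the edges there are at most $\sum_{h\leq m/2+1}\binom{25m^2}{h}\leq C^mm^{m/2}$ choices.

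Given $J$, the lengths of the threads can be chosen in at most $\binom{n+3m}{3m}$ ways, and they determine $R\cup F$ up to isomorphism. To recover $F$, we choose a Hamilton cycle, a starting vertex and a direction. The cycle space has dimension $m+1$, so there are at most $2n\cdot2^{m+1}$ such choices. For $m\geq n^{1-\epsilon}$ we conclude that,
$$|{\cal F}_m|\leq\big(Cn^{3\epsilon}m^{1/2}\big)^m.$$

Since $a/(1-\theta)<1$, summing over all chords gives $\sum_ep_e^{1/(1-\theta)}\leq Cn^2(b/n)^{1/(1-\theta)}$. By H\"older's inequality,
$$\sum_{F\in{\cal F}_m}\prod_{e\in F}p_e
\leq|{\cal F}_m|^\theta\Big[\frac1{m!}\Big(\sum_ep_e^{1/(1-\theta)}\Big)^m\Big]^{1-\theta}
\leq\Big[Cb\,n^{1-2\theta+3\epsilon\theta}\,m^{3\theta/2-1}\Big]^m.$$
For $m\geq n^{1-\epsilon}$, the last bracket is at most $Cb\,n^{-\theta/2+\epsilon(1+3\theta/2)}\leq Cb\,n^{-\theta/4}\leq1/2$. Summing over these $m$ completes Step~1.

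\medskip
\noindent
{\em Step 2: The footprint of any group of cost $m$ has at most $5mL$ vertices.}
With probability at least $1-ne^{-L\mu/2}=1-O(n^{-t})$, any $L$ consecutive vertices include an endpoint of a chord. Assume this. If the group fixes no vertex, its footprint $\Phi$ is all of $G_n$, and $n\leq2mL$.

Otherwise, consider a maximal run $x+1,\ldots,x+k$ of moved vertices. We claim that a chord of $\Phi$ meets this run or $x$. If not, then $k<L$, and all vertices of the run have degree two. Some element of the group moves $x+1$, necessarily to $x-1$. It must then map $x+j$ to $x-j$ for all $j\leq k+1$. But it fixes $x+k+1$, so $n\leq2k+2\leq2L$, which is false.

Hence there are at most $2m$ runs. Removing the chord endpoints cuts them into at most $4m$ stretches, each with fewer than $L$ vertices. Any remaining vertex of $\Phi$ is one of at most $2m$ chord endpoints, or one of at most $4m$ vertices flanking a run. The total is at most $5mL$.

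\medskip
\noindent
{\em Step 3: No connected group has cost $m$ with $K<m\leq n^{1-\epsilon}$.}
By Step~2, the footprint of such a group has at most $v:=5mL<n$ vertices, so the group is proper. By Lemma~\ref{lem:foot}(i), the footprint is a connected graph made of $m$ chords and $r\leq m/2$ disjoint arcs. We bound the expected number of all such subgraphs with at most $v$ vertices.

List the vertices of one arc clockwise. Scan the list, and whenever the current vertex has a chord to a new arc, append the vertices of that arc clockwise. This exploration uses $r-1$ chords. Record three multisets of positions in the final list: the last vertices of the arcs, the vertices from which these chords leave, and the vertices at which they arrive. There are at most $\binom{v+m}{m}^3\leq(CL)^{3m}$ possible records.

Given the record, the arcs and the exploration chords are determined by the first vertex and the successive arrival vertices. Summing the probability of the exploration chords over these choices gives at most $n\mu^{r-1}$.

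The other $y=m-r+1>m/2$ chords lie inside a known set of at most $v$ vertices. The sum of $p_e$ over the chords inside any such set is at most $Ccv^{2-a}$. So these chords contribute at most,
$$\frac{(Ccv^{2-a})^y}{y!}\leq\big(CL^2c\,m^{1-a}\big)^y\leq\big(CL^2b\,n^{-\epsilon(1-a)}\big)^{m/2}.$$
Since $L$, $b$ and $\mu$ are $\tO(1)$, the expected number of subgraphs is at most $n^{1-\epsilon(1-a)m/3}$, uniformly in $m$. For $K$ large enough, the sum over $m>K$ is $O(n^{-t})$.

\medskip
\noindent
{\em Step 4: The product decomposition.}
By Steps~1 and~2, every automorphism is proper. By Lemma~\ref{lem:foot}(iv) and Step~3, $\Aut(G_n)$ is then generated by connected automorphisms of cost at most $K$.

Suppose a component of $\Phi(\Aut(G_n))$ had more than $K$ chords. It is a union of footprints of these generators. Adding them one at a time, keeping the union connected, we would reach a connected group of cost between $K+1$ and $2K$. This contradicts Step~3.

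For each component, take the group generated by the connected automorphisms whose footprints lie in it. These groups have disjoint footprints and generate $\Aut(G_n)$, which is therefore their direct product. Step~2 bounds the sizes of the footprints, and shows that the groups are proper.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:count}]
Let $v=5KL$. By Lemma~\ref{lem:foot}, each footprint in question consists of $r\leq m/2$ arcs and $m$ chords, none of which is a bridge. Let $x_1,\ldots,x_r$ be the first vertices of the arcs in clockwise order, numbered so that the gap from $x_r$ to $x_1$ is the largest. Let $g_h$ be the gap from $x_h$ to $x_{h+1}$, for $1\leq h<r$.

Fix $r$, the lengths of the arcs, the positions of the chord endpoints within the arcs, and the positions of $s$ moved vertices. There are $\tO(1)$ choices. The moved vertices meet no other chord, which contributes a factor $O(e^{-2sb})$ by~(\ref{eq:pattern}). It remains to sum $\prod p_e$ over $x_1$ and the gaps. If $r=1$, this sum is at most $nc^m$. So assume $r\geq2$, and hence $m\geq4$.

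For $i<j$, the ring distance between $x_i$ and $x_j$ is at least $g:=\max_{i\leq h<j}g_h$. A chord between arcs $i$ and $j$ therefore has length $k$ with $g\leq k+v\leq kv$. So its probability is $\tO(cg^{-a})$.

Let $n^{\tau_h}$ be the largest power of two not exceeding $g_h$. There are $\tO(1)$ choices for the numbers $\tau_h\in[0,1]$, and each allows at most $n^{1+\sum_h\tau_h}$ placements. For $\tau\in[0,1]$, cut the list of arcs at each $h$ with $\tau_h>\tau$. Let $j(\tau)$ be the number of resulting blocks, and $\nu(\tau)$ the number of chords joining different blocks. Then $\int_0^1j(\tau)\,d\tau=1+\sum_h\tau_h$, while a chord between arcs $i<j$ contributes $\max_{i\leq h<j}\tau_h$ to $\int_0^1\nu(\tau)\,d\tau$. So the placements with these $\tau_h$ contribute $\tO(c^mn^I)$, where,
$$I=\int_0^1\big[j(\tau)-a\nu(\tau)\big]\,d\tau.$$

When $j(\tau)=1$, the integrand equals one. When $j(\tau)\geq2$, at least two chords leave each block, because the footprint is connected and no chord is a bridge. Then $\nu(\tau)\geq j(\tau)$, and the integrand is at most $(1-a)r\leq(1-a)m/2$. Since $cn^{1-a}=\tO(1)$ and $m\geq4$,
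$$c^mn^I\leq nc^m+c^mn^{(1-a)m/2}=nc^m+\tO(c^{m/2})=nc^m+\tO(c^2),$$
which proves the lemma.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:sparse}]
We show that, with high probability, no nontrivial automorphism preserves $R$, and every Hamilton cycle is the image of $R$ under a product of disjoint flips.

An automorphism preserving $R$ is a rotation or a reflection. If it is nontrivial, it moves at least $n-2$ vertices. When $nb\geq\log^2n$, Lemma~\ref{lem:perm} and a union bound exclude all of these.

Suppose instead that $nb<\log^2n$. The expected number of pairs of chords with the same length, or with the same sum of endpoints in $\ZZ_n$, is $O(n\mu\cdot nc)=\tO(n^{a-1})$. So with high probability there are no such pairs, and by~(\ref{eq:standing}) there are at least three chords. A rotation or reflection in $\Aut(G_n)$ must then map each chord to itself, and at least two chords are not diameters. This rules out nontrivial rotations. It also rules out each reflection $x\mapsto y-x$, since those two chords would both have endpoint sum $y$.

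Now let $R'\neq R$ be a Hamilton cycle. At each vertex, $R\triangle R'$ has as many chords as ring edges. So it splits into closed trails in which chords and ring edges alternate, each with at least two chords. Let $P$ be the matrix of chord probabilities, and $A$ the adjacency matrix of $R$. These symmetric matrices commute, and they have norms $\mu$ and $2$. Hence the expected number of alternating closed trails with $j\geq2$ chords is at most,
$${\rm tr}\,(PA)^j\leq4(2\mu)^{j-2}\,{\rm tr}\,P^2,\qquad\mbox{where}\qquad{\rm tr}\,P^2\leq2nc^2\sum_{k\leq n/2}k^{-2a}.$$
Recall that $\mu\to0$. If $a\leq1/2$, then ${\rm tr}\,P^2=O(b^2\log n)\to0$. So with high probability $R$ is the only Hamilton cycle, and $G_n$ is asymmetric.

If $a>1/2$ and $\lambda_{n,2}=O(1)$, then $nc^2=O(1)$ by~(\ref{eq:lambda}). Thus ${\rm tr}\,P^2=O(1)$ and $\mu=O(n^{1/2-a})$, and with high probability every alternating closed trail has $j=2$. Such a trail has ring edges $\{i,i+1\}$ and $\{i+k,i+k+1\}$, for some $2\leq k\leq n/2$. Its chords are either the crossing pair $\{i,i+k\},\{i+1,i+k+1\}$ or, if $k\geq3$, the nested pair $\{i,i+k+1\},\{i+1,i+k\}$.

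Each pair has probability $O(c^2k^{-2a})$, so with high probability all pairs present have $k\leq k_n$. Also, with high probability, no such pair has a further chord with an endpoint within distance $3k_n$ of $i$, since the expected number of exceptions is $O(nc^2k_n\mu)=o(1)$. A nested pair then cannot be used by $R'$: the vertices $i+2,\ldots,i+k-1$ have degree two, so $R'$ would contain the short cycle on $i+1,\ldots,i+k$. The crossing pairs are exactly the $X_{n,2}$ flips, and their spans are disjoint.

Hence every $\pi\in\Aut(G_n)$ satisfies $\pi(R)=\phi(R)$ for some product $\phi$ of flips. Then $\phi^{-1}\pi$ preserves $R$, so $\pi=\phi$. This shows that $\Aut(G_n)\cong\ZZ_2^{X_{n,2}}$.
\end{pf}

\end{document}
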